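\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\ed}{\stackrel{d}{=}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Isotonic regression and running averages: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soloff, Guntuboyina and Pitman showed that the $k^\text{th}$ coordinate of the isotonic
regression of an exchangeable vector has the law of its $k^\text{th}$ smallest running average.
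Their proof reduces this statement to a fluctuation identity of Sparre Andersen. We give a short
proof from first principles. A window grows from the index $k$, to the left when its average is
at most $t$ and to the right otherwise. The chance that it makes at least $k$ left moves in $n$
steps is the value at $t$ of both distribution functions.
\end{abstract}

\section{Introduction}\label{sec-intro}

In isotonic regression, a signal $\theta^*$ in the cone
$\cm^n := \{\theta\in\R^n : \theta_1\le\cdots\le\theta_n\}$ is observed with noise,
\[
Y = \theta^* + \sigma Z,
\]
and is estimated by the Euclidean projection $\Pi_{\cm^n}(Y)$. For a constant signal the
estimation error is $\sigma\,\Pi_{\cm^n}(Z)$. The projection of pure noise also governs the risk
for piecewise constant signals; see Bellec~\cite{bellec}.

The $k^\text{th}$ coordinate of $\Pi_{\cm^n}(Z)$ is the slope $\Delta_k$, on $[k-1,k]$, of the
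greatest convex minorant of the walk $S_j = Z_1+\cdots+Z_j$. Write
$\bar Z_{(1)}\le\cdots\le\bar Z_{(n)}$ for the running averages $\bar Z_j = S_j/j$ arranged in
increasing order. Soloff, Guntuboyina \& Pitman~\cite[Theorem 2.2]{sgp} proved that
\begin{equation}\label{eq-main}
\Delta_k \ed \bar Z_{(k)} \qquad\text{for each } k=1,\dots,n
\end{equation}
whenever $Z$ is exchangeable. They deduced that
$\EE\|\Pi_{\cm^n}(Z)\|_2^2 = 1+\frac12+\cdots+\frac1n$ for all i.i.d.\ noise with mean zero and
variance one, a formula known earlier in the Gaussian case (see Amelunxen et
al.~\cite{amelunxen}). The purpose of this note is to give a simpler proof of~\eqref{eq-main} in
the same generality, with no assumption on moments or ties.

The proof in~\cite{sgp} expresses the event $(\Delta_k\le 0)$ through the last time $M$ at which
the walk is minimal, and the event $(\bar Z_{(k)}\le 0)$ through the number $N$ of non-positive
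terms among $S_1,\dots,S_n$. It then quotes the identity $M\ed N$ of Sparre
Andersen~\cite{andersen}, and adds a drift to reach levels other than zero. The difficulty lies
in the quoted identity. The two shortest proofs of it that we know are in
Feller~\cite[Section XII.8]{feller}. One, credited there to A.~W.~Joseph, counts permutations of
$n$ fixed numbers by induction on $n$. The other, often attributed to Richards, builds a new
sequence by placing each $Z_j$ at the front or the back according to the sign of $S_j$; see
Gnedin~\cite[Section 5]{gnedin} for a recent use. One must then locate the extremum of the new
walk and show that the rearrangement preserves the law. The second step is done by inverting the
map or, as in Kallenberg~\cite[Chapter 11]{kallenberg}, by an optional skipping theorem applied
in reversed time.

We replace both the reduction and the identity by one argument. Beginning at the given index
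$k$, we read the entries of $Z$ outwards, letting the average so far decide which side to read
next. Two inequalities between chord slopes show that the number of left moves decides whether
$\Delta_k\le t$. The definition of exchangeability gives the law of the moves. There is no time
of the minimum to track, no induction on $n$, no time reversal and no map to invert.

The argument has three debts. Choosing a side according to a sign is the idea of the classical
rearrangement, which is the closest earlier argument. There, however, the first entry ends up at
a random position, while our starting point is fixed. The deterministic step is the staircase
test that compares the saddle value of a matrix with a threshold; see Dallant et
al.~\cite{dhjkw} and Dallant~\cite[Lemma 2.1]{dallant}. Continuing for $n$ moves, even when the
outcome is already settled, is Fermat's device from the problem of points. We are not aware of an
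earlier proof of~\eqref{eq-main}, or of $M\ed N$, by growing a window from a fixed index.

Section~\ref{sec-main} contains the whole proof, which uses no outside result. In
Section~\ref{sec-consequences} we recover the risk formula of~\cite{sgp} and observe that the
same proof covers other loss functions.

\section{Main Result}\label{sec-main}

Let $S_0=0$ and $P_j := (j,S_j)$ for $j=0,\dots,n$. The graph of the {\sl greatest convex
minorant} of the walk is the lower boundary of the convex hull of these points, and $\Delta_k$ is
its slope on $[k-1,k]$. A {\sl window} is an interval of integers $[u,v]$, and its average is
\[
\bar Z_{[u,v]} := \frac{Z_u+\cdots+Z_v}{v-u+1}.
\]
For $1\le u\le v\le n$, this is the slope of the chord from $P_{u-1}$ to $P_v$. We need one
standard observation.

\begin{lemma}\label{lem-edge}
For any $Z\in\R^n$ and any $k$, there are indices $1\le a\le k\le b\le n$ such that
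\begin{equation}\label{eq-edge}
\bar Z_{[u,b]} \le \Delta_k \le \bar Z_{[a,v]} \qquad\text{whenever } 1\le u\le k\le v\le n.
\end{equation}
\end{lemma}

\begin{proof}
Let the edge of the minorant over $[k-1,k]$ run from $P_{a-1}$ to $P_b$. The line through this
edge has slope $\Delta_k$, and no $P_j$ lies below it. So chords with left end $P_{a-1}$ have
slope at least $\Delta_k$, and chords with right end $P_b$ have slope at most $\Delta_k$.
\end{proof}

\begin{theorem}[Soloff, Guntuboyina \& Pitman]\label{thm-main}
If $Z=(Z_1,\dots,Z_n)$ is exchangeable, then $\Delta_k\ed\bar Z_{(k)}$ for each $k=1,\dots,n$.
\end{theorem}

\begin{proof}
Fix $k$ and $t\in\R$, and extend $Z$ periodically by $Z_{i+n}=Z_i$. Starting from the window
$[k,k]$, make $n$ moves by the rule
\[
[u,v]\longmapsto
\begin{cases}
[u-1,v] & \text{if } \bar Z_{[u,v]}\le t \quad\text{(a left move)},\\
[u,v+1] & \text{if } \bar Z_{[u,v]}> t \quad\text{(a right move)}.
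\end{cases}
\]
Let $J\subseteq\{1,\dots,n\}$ be the set of times of the left moves.

If $|J|\ge k$, the left end goes from $k$ to below $1$, while the right end stays in $[k,n]$. So
some left move is made from a window $[a,v]$ as in~\eqref{eq-edge}, and
$\Delta_k\le\bar Z_{[a,v]}\le t$. If $|J|<k$, the right end goes from $k$ to above $n$, while the
left end stays in $[1,k]$. So some right move is made from a window $[u,b]$ as
in~\eqref{eq-edge}, and $\Delta_k\ge\bar Z_{[u,b]}>t$. Thus $\Delta_k\le t$ if and only if
$|J|\ge k$.

Now fix $B\subseteq\{1,\dots,n\}$, and let $[k,k]=W_1\subset\cdots\subset W_n$ be the non-random
windows obtained by moving left at the times in $B$ and right at the other times. Then $J=B$
exactly when, at every $W_j$, the rule calls for the move prescribed by $B$. These windows are
nested and have lengths $1,\dots,n$, so $\bar Z_{W_1},\dots,\bar Z_{W_n}$ are the running
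averages of a fixed permutation of $Z$. By exchangeability,
\[
\PP(J=B) = \PP\big(\{j : \bar Z_{W_j}\le t\}=B\big) = \PP\big(\{j : \bar Z_j\le t\}=B\big).
\]
Summing over all $B$ with $|B|\ge k$ gives $\PP(\Delta_k\le t)=\PP(\bar Z_{(k)}\le t)$.
\end{proof}

For example, $Z=(2,9,1,2,8)$ has slopes $(2,4,4,4,8)$. With $k=3$ and $t=4$, the moves are made
from the windows $[3,3]$, $[2,3]$, $[2,4]$, $[1,4]$, $[0,4]$. Their averages
$1,\,5,\,4,\,3.5,\,4.4$ are the running averages of $(1,9,2,2,8)$. Three of them are at most $4$,
in agreement with $\Delta_3\le 4$.

\begin{remark}
Sparre Andersen's identity is now a consequence. As noted in~\cite{sgp}, we have
$(M\ge k)=(\Delta_k\le0)$ and $(N\ge k)=(\bar Z_{(k)}\le 0)$, so the case $t=0$ of the proof
gives $M\ed N$.
\end{remark}

\section{Consequences for Isotonic Regression}\label{sec-consequences}

To apply Theorem~\ref{thm-main} to least squares, one needs the classical descriptions of the
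projection (see Robertson et al.~\cite[Chapter 1]{rwd}). These also follow quickly
from~\eqref{eq-edge}.

\begin{lemma}\label{lem-lse}
For any $Z\in\R^n$ and any $k$,
\[
(\Pi_{\cm^n}(Z))_k = \Delta_k = \min_{k\le v\le n}\,\max_{1\le u\le k}\bar Z_{[u,v]}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq-edge}, the inner maximum is at least $\Delta_k$ for every $v$, and at most
$\Delta_k$ for $v=b$. This proves the second equality. For the first, let
$\theta=\Pi_{\cm^n}(Z)$ and $[a',b']=\{i:\theta_i=\theta_k\}$. Lowering $\theta$ on $[a',b]$ by
a small constant keeps it in $\cm^n$. Optimality therefore gives
$\sum_{i=a'}^{b}(Z_i-\theta_i)\ge0$, and so $\bar Z_{[a',b]}\ge\theta_k$. Raising $\theta$ on
$[a,b']$ gives $\bar Z_{[a,b']}\le\theta_k$ in the same way. Hence
$\theta_k\le\bar Z_{[a',b]}\le\Delta_k\le\bar Z_{[a,b']}\le\theta_k$.
\end{proof}

The risk formula now follows exactly as in~\cite[Corollary 3.3]{sgp}.

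\begin{corollary}
If $Z$ is exchangeable, with $\EE Z_i=0$, $\EE Z_i^2=1$ and $\EE Z_iZ_j=\rho$ for $i\ne j$, then
\[
\EE\|\Pi_{\cm^n}(Z)\|_2^2 = \rho n+(1-\rho)\sum_{k=1}^n\frac1k.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem-lse} and Theorem~\ref{thm-main}, the left side equals
$\sum_k\EE\bar Z_{(k)}^2=\sum_k\EE\bar Z_k^2$. Finally, $\EE\bar Z_k^2=\rho+(1-\rho)/k$.
\end{proof}

The proof of Theorem~\ref{thm-main} used only two facts about averages: they
satisfy~\eqref{eq-edge}, and they do not depend on the order of the entries. It therefore applies
to other losses. Let $\ell:\R\to\R$ be convex, with $\ell(x)\to\infty$ as $|x|\to\infty$, and let
$T_{[u,v]}$ be the smallest minimizer of $x\mapsto\sum_{i=u}^v\ell(Z_i-x)$. By Theorem 4.4 of
M\"osching \& D\"umbgen~\cite{md}, the function $\theta\mapsto\sum_{i=1}^n\ell(Z_i-\theta_i)$ has
a componentwise smallest minimizer $\hat\theta^{\ell}$ on $\cm^n$, given by
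\begin{equation}\label{eq-minmax}
\hat\theta^{\ell}_k
= \max_{1\le u\le k}\,\min_{k\le v\le n}T_{[u,v]}
= \min_{k\le v\le n}\,\max_{1\le u\le k}T_{[u,v]}.
\end{equation}

\begin{corollary}
If $Z$ is exchangeable, then for each $k$ the fitted value $\hat\theta^{\ell}_k$ has the law of
the $k^\text{th}$ smallest of $T_{[1,1]},T_{[1,2]},\dots,T_{[1,n]}$.
\end{corollary}

\begin{proof}
Let $a$ attain the outer maximum and $b$ the outer minimum in~\eqref{eq-minmax}. Then
$T_{[u,b]}\le\hat\theta^{\ell}_k\le T_{[a,v]}$ whenever $1\le u\le k\le v\le n$. Repeat the proof
of Theorem~\ref{thm-main} with $T$ in place of $\bar Z$ and $\hat\theta^{\ell}_k$ in place of
$\Delta_k$.
\end{proof}

Taking $\ell(x)=|x|$, the $k^\text{th}$ coordinate of the smallest isotonic median fit to
exchangeable noise is distributed as the $k^\text{th}$ smallest running lower median.

\begin{thebibliography}{99}

\bibitem{amelunxen}
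D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp.
Living on the edge: phase transitions in convex programs with random data.
\emph{Information and Inference}, 3(3):224--294, 2014.

\bibitem{bellec}
P.~C. Bellec.
Sharp oracle inequalities for least squares estimators in shape restricted regression.
\emph{The Annals of Statistics}, 46(2):745--780, 2018.

\bibitem{dallant}
J.~Dallant.
An optimal deterministic algorithm for finding a strict saddlepoint.
arXiv:2607.22312, 2026.

\bibitem{dhjkw}
J.~Dallant, F.~Haagensen, R.~Jacob, L.~Kozma, and S.~Wild.
Finding the saddlepoint faster than sorting.
arXiv:2310.16801, 2023.

\bibitem{feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume II, second edition.
Wiley, 1971.

\bibitem{gnedin}
A.~Gnedin.
Fibonacci Solitaire and the arcsine law.
arXiv:2612.48148.

\bibitem{kallenberg}
O.~Kallenberg.
\emph{Foundations of Modern Probability}, second edition.
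Springer, 2002.

\bibitem{md}
A.~M\"osching and L.~D\"umbgen.
Monotone least squares and isotonic quantiles.
arXiv:1901.02398, version of January 2020.

\bibitem{rwd}
T.~Robertson, F.~T. Wright, and R.~L. Dykstra.
\emph{Order Restricted Statistical Inference}.
Wiley, 1988.

\bibitem{sgp}
J.~A. Soloff, A.~Guntuboyina, and J.~Pitman.
Distribution-free properties of isotonic regression.
arXiv:1812.04249, version of December 2018.

\bibitem{andersen}
E.~Sparre Andersen.
On sums of symmetrically dependent random variables.
\emph{Skandinavisk Aktuarietidskrift}, 36:123--138, 1953.

\end{thebibliography}

\end{document}
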